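# Exact Efficiency Bounds and Multi-Step R-Estimation for Elliptical Principal Components in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fixed dimension $k$, one-step R-estimators of principal components reach the parametric efficiency bound at a chosen elliptical density. We find what replaces that bound when $k\to\infty$ and $n/k\to\infty$. The setting is one elliptical sample with known centre and unstructured scatter. The target is either the shape matrix or, under a bounded spectrum, an eigenvector with a separated eigenvalue.

If $n=o(k^2)$, an estimator based on signs alone is asymptotically minimax at every radial law. Suppose next that $k^2/2n\to\gamma\in(0,\infty)$ and that $k$ times the log-radius has a limit law $\nu$. Under moment and entropy conditions, and for all but countably many $\gamma$, we obtain the exact minimax risk. It is governed by the Fisher information of a Gaussian smoothing of $\nu$, and is strictly larger than the fixed-dimension formula predicts. A multi-step R-estimator that does not use $\nu$ attains this risk when $\nu$ is log-concave or $\gamma>4$.

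*Keywords and phrases:* elliptical distributions, high dimension, minimax risk, principal components, ranks, R-estimation, shape matrix.

## 1 Introduction

The principal components of an elliptical distribution are the eigenvectors of its shape matrix, and are defined without any moment condition. A sample carries information about them through its directions, or *signs*, and through its radii. Tyler (1987) estimates shape from the signs alone. Hallin, Oja and Paindaveine (2006) showed that the information in the radii can be recovered from their ranks. Hallin, Paindaveine and Verdebout (2013) did the same for principal and common principal components.

Their one-step R-estimators remain root-$n$ consistent without moments, and are efficient at a chosen radial density $f$. Relative to Gaussian PCA on Gaussian data, the variance they attain is

$$\frac{k(k+2)}{\mathcal J_k(f)}=\frac{1+2/k}{1+\mathcal I(0)}.\tag{1.1}$$

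Here $\mathcal J_k(f)$ is the radial Fisher information for shape, and $\mathcal I(0)$ is the Fisher information for location of $\xi:=k\log d$, with $d$ the radius. For light tails, (1.1) can be arbitrarily small.

That theory keeps $k$ fixed. For growing $k$, Tyler's estimator is known to behave much like a Gaussian sample covariance: see Dümbgen (1998), Zhang *et al.* (2016), Franks and Moitra (2020) and, for optimal rates, Lau and Ramachandran (2025). Efficiency and lower bounds for principal components are available for Gaussian data (Koltchinskii *et al.* 2020; Wahl 2021). These results do not say how well one can do at a *given* radial law. Is the gain promised by (1.1) still available in high dimension? If not, what is the correct bound, and can ranks reach it?

We answer these questions for one sample with known centre. The assumptions and the risk are specified in Section 2.

(i) At any radial law, even a known one, the relative risk is asymptotically at least $1-2n/k^2$. When $k\ll n\ll k^2$, signs are therefore efficient at all radial laws simultaneously.

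(ii) Let $k^2/2n\to\gamma\in(0,\infty)$, and let $\xi$ have a limit law, with bounded third moments and convergent entropies. For all but countably many $\gamma$, the minimax risk is a solution of

$$r=\frac1{1+\mathcal I(\gamma r)},\tag{1.2}$$

where $\mathcal I(v)$ is the Fisher information of the limit law convolved with $\mathcal N(0,v)$. An explicit one-dimensional minimization selects the solution.

(iii) In the same regime, an R-estimator that does not use the radial law attains the largest solution of (1.2). Under the conditions of (ii), it is thus minimax whenever the solution is unique. This includes all log-concave limit laws.

Equation (1.2) has a simple reading. Ranks are computed from radii standardized by an estimated shape. The errors in its $k^2/2$ entries add up to a Gaussian perturbation of each $\xi$, with variance $\gamma r$, and this perturbation limits the accuracy $r$ in turn.

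Such extra Gaussian noise was discovered in high-dimensional regression by El Karoui *et al.* (2013); see also Bean *et al.* (2013) and Donoho and Montanari (2016). We borrow from the first of these papers the idea of leaving out both observations and variables. Our recursion for the risk is of the type known as state evolution (Bayati and Montanari 2011), but it is proved here directly.

The exact bound uses the information formula of Barbier *et al.* (2019), together with a replacement argument of the kind developed by Montanari and Saeed (2022) and, for quadratic measurements, by Maillard and Bandeira (2023) and Xu *et al.* (2025). The elliptical model differs from these regression problems in that the signs serve both as the design and as data. To our knowledge, (i)–(iii) are new.

Section 2 collects the assumptions. Section 3 constructs the estimators, Section 4 gives the efficiency bounds, and Section 5 treats examples. Proofs are in the appendix.

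## 2 Main assumptions and smoothed information

### 2.1 Elliptical distributions and risks

**Assumption (A1).** The observations are $X_i=d_i\Sigma^{1/2}U_i$, $i=1,\dots,n$, with $\Sigma$ positive definite. The $U_i$ are uniform on the unit sphere of $\mathbb R^k$, the $\xi_i:=k\log d_i$ have law $\nu_k$, and all these variables are independent. Moreover, $k\to\infty$ and $n/k\to\infty$.

The *shape* is $V:=\Sigma/(\det\Sigma)^{1/k}$. Write $\lambda_1\ge\dots\ge\lambda_k$ and $\beta_1,\dots,\beta_k$ for the eigenvalues and eigenvectors of $\Sigma$. For estimators $\hat V$, normalized to determinant one, and $\hat\beta_j$, consider the losses

$$L_{\rm shape}:=\frac n{k^2}\big\|\log(V^{-1/2}\hat VV^{-1/2})\big\|_F^2,\qquad L_{\rm PC}:=\frac{\min_\pm\|\pm\hat\beta_j-\beta_j\|^2}{n^{-1}\sum_{l\ne j}\lambda_j\lambda_l/(\lambda_j-\lambda_l)^2}.$$

Both are normalized by the first-order risk of the sample covariance under normality. Every estimator of shape yields an estimator of $\beta_j$ through its $j$th eigenvector.

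Fix a sequence $\Sigma_0=\Sigma_0^{(k)}$. With $\|\cdot\|$ the operator norm, let

$$\Theta:=\big\{\Sigma:\ \|\log(\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2})\|\le(k/n)^{1/4}\big\}.$$

The next assumption is in force whenever $L_{\rm PC}$ is considered. It is not needed for $L_{\rm shape}$.

**Assumption (A2).** For some fixed $\delta>0$, the eigenvalues of $\Sigma_0$ lie in $[\delta,1/\delta]$, and the $j$th is at distance at least $\delta$ from the others.

A sequence of possibly randomized estimators has *risk at most* $r$, respectively *at least* $r$, if

$$\sup_{M<\infty}\limsup_k\sup_{\Sigma\in\Theta}\mathrm E\min(L,M)\le r,\qquad\text{respectively}\qquad\sup_{M<\infty}\liminf_k\sup_{\Sigma\in\Theta}\mathrm E\min(L,M)\ge r.$$

The *minimax risk* is $r$ if some sequence has risk at most $r$ and every sequence has risk at least $r$. All statements about risk refer to both losses. Our lower bounds allow the estimator to know $\nu_k$. Our upper bounds are in fact uniform over all $\Sigma$ for $L_{\rm shape}$, and over all $\Sigma$ satisfying (A2) for $L_{\rm PC}$.

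### 2.2 The critical regime

Write $h$ for differential entropy.

**Assumption (A3).** $k^2/2n\to\gamma\in(0,\infty)$, and $\nu_k$ converges weakly to a probability measure $\nu$.

**Assumption (A4).** (i) $\sup_k\int|x|^3\nu_k(dx)<\infty$. (ii) The laws $\nu_k$ and $\nu$ have densities, and $h(\nu_k)\to h(\nu)\in\mathbb R$.

Under (A3), radii have relative fluctuations of order $1/k$, as for the uniform distribution in an ellipsoid. This is the scale on which (1.1) has a nontrivial limit. Gaussian and Student radii fluctuate more, and are covered by Proposition 4.1.

### 2.3 Smoothed Fisher information

Let $\xi\sim\nu$ and $W\sim\mathcal N(0,1)$ be independent. For $v>0$, denote by $\pi_v$, $\Pi_v$, $\mathcal I(v)$ and $H(v)$ the density, distribution function, Fisher information and entropy of $\xi+\sqrt vW$.

The function $\mathcal I$ is smooth and strictly decreasing, with $0<\mathcal I(v)\le1/v$. Its limit $\mathcal I(0)\in(0,\infty]$ is the Fisher information of $\nu$. Under (A4)(i), $H$ is finite and $2H'=\mathcal I$. Define

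$$r_{\rm R}:=\text{the largest solution of (1.2) in }(0,1]\quad(r_{\rm R}:=0\text{ if there is none}),$$

$$F(v):=2H(v)+v-\gamma\log v,\qquad v>0.\tag{2.1}$$

Then $F'(\gamma r)=0$ exactly when $r$ solves (1.2).

**Lemma 2.1.** *Let (A3) and (A4) hold. Then $F$ attains its minimum. For given $\nu$, the minimizer is unique for all but countably many $\gamma$. If $\nu$ is log-concave, or if $\gamma>4$, then (1.2) has exactly one solution.*

## 3 R-estimation

### 3.1 Multi-step R-estimators

Put $n_0:=\lceil\sqrt{nk}+n/k\rceil=o(n)$. Compute Tyler's estimator $V_0$ from $n_0$ observations, and reserve $n_0$ others for Section 3.2. Split the rest into $B$ blocks of equal size $N$, discarding fewer than $B$ observations.

A *score* is a continuously differentiable function $K$ on $[0,1]$ with $\int_0^1K=1$. For a block $b$, a step size $c$ and a positive definite matrix $Q$, let

$$\mathcal T_b^{K,c}(Q):=(1-c)Q+\frac{ck}N\sum_{i\in b}K\Big(\frac{R_i}{N+1}\Big)\frac{X_iX_i'}{X_i'Q^{-1}X_i},\tag{3.1}$$

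where $R_i$ is the rank of $X_i'Q^{-1}X_i$ within the block. Up to normalization, this is the one-step update of Hallin *et al.* (2006).

We iterate (3.1) so that each block is always ranked by means of an estimator computed without it. Fix $m\le B$, scores $K_1,\dots,K_{m-1}$ and step sizes $c_1,\dots,c_{m-1}$. At stage $t$, define $V_t^{\mathcal A}$ for every set $\mathcal A$ of $B_t:=B-m+t$ blocks by

$$V_1^{\mathcal A}:=\frac1{B_1}\sum_{b\in\mathcal A}\mathcal T_b^{1,1}(V_0),\qquad V_{t+1}^{\mathcal A}:=\frac1{B_{t+1}}\sum_{b\in\mathcal A}\mathcal T_b^{K_t,c_t}\big(V_t^{\mathcal A\setminus b}\big).\tag{3.2}$$

Any matrix that fails to be positive definite is replaced by $V_0$.

The *$m$-step R-estimator* is the single matrix at stage $m$, normalized to determinant one. It is affine equivariant, and takes a bounded number of updates (3.1). For $m=1$ it does not depend on the radii, and we call it the *sign estimator*.

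### 3.2 Asymptotic results

Define recursively, assuming that $J_t\neq0$,

$$v_1:=\frac{\gamma B}{B_1},\qquad J_t:=1+\int K_t'(\Pi_{v_t}(x))\,\pi_{v_t}^2(x)\,dx,\qquad v_{t+1}:=\frac{\gamma B}{B_{t+1}}\,\frac{\int_0^1K_t^2}{J_t^2}.\tag{3.3}$$

The $J_t$ are cross-information quantities, computed at a smoothed radial law.

**Proposition 3.1.** *Let (A1) hold.*

*(i) For any radial laws, the sign estimator has risk at most one, and its loss $L_{\rm shape}$ tends to one in probability.*

*(ii) Let (A3) hold. Fix $m$, $B$ and the scores, and let the step sizes be deterministic with $c_t\to1/J_t$. Then the $m$-step R-estimator has risk at most $v_m/\gamma$, and $L_{\rm shape}\to v_m/\gamma$ in probability.*

Integration by parts gives $J_t=\int_0^1K_tK^*_{v_t}$, where

$$K^*_v:=1-(\pi_v'/\pi_v)\circ\Pi_v^{-1},\qquad\int_0^1(K_v^*)^2=1+\mathcal I(v).$$

By the Cauchy–Schwarz inequality,

$$v_{t+1}\ge\frac{\gamma}{1+\mathcal I(v_t)},\tag{3.4}$$

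and equality is approached as $B\to\infty$ and $K_t\to K^*_{v_t}$ in $L^2$. The optimal scores are thus the classical ones for the smoothed law, and they change at each step. A single rank-based step in (3.3) gives at best $1/(1+\mathcal I(\gamma))$, which exceeds $r_{\rm R}$.

The tuning can be left to the data. Enumerate all choices of $m$, $B$, polynomial scores with rational coefficients, and rational step sizes. Compute the first $\kappa$ corresponding estimators, where $\kappa\to\infty$ arbitrarily slowly and $\kappa\le k$. Then apply the following rule, with $\det V_0=1$.

*Selection rule.* Write each candidate as $V_0^{1/2}e^{Y}V_0^{1/2}$. Replace $Y$ by its Frobenius projection on the convex set $\{\operatorname{tr}Y=0,\ \|Y\|\le k^{-1/5}\}$. Among the resulting matrices $Q$, keep the one that minimizes $\sum_i\log(X_i'Q^{-1}X_i)$ over the reserved observations.

We call the result the *adaptive R-estimator*. It involves neither $\nu_k$ nor $\Sigma_0$.

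**Proposition 3.2.** *Under (A1) and (A3), the adaptive R-estimator has risk at most $r_{\rm R}$.*

No density and no moment is required here.

## 4 Efficiency bounds

The first bound holds for arbitrary radial laws.

**Proposition 4.1.** *Let (A1) hold, with any sequence $\nu_k$. Every sequence of estimators has risk at least $\liminf(1-2n/k^2)_+$. If the observations follow a scale mixture of normal distributions, every sequence has risk at least one.*

By Proposition 3.1(i), the sign estimator is therefore minimax at every radial law when $n=o(k^2)$. This is so however small (1.1) may be. The next result gives the exact bound in the critical regime.

**Proposition 4.2.** *Let (A1), (A3) and (A4)(i) hold.*

*(i) Some sequence of estimators has risk at most $\bar v/\gamma$, where $\bar v$ is the largest minimizer of $F$, and $\bar v:=0$ if $F$ has no minimizer.*

*(ii) If (A4)(ii) also holds, every sequence of estimators has risk at least $\underline v/\gamma$, where $\underline v$ is the smallest minimizer of $F$.*

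*In particular, under (A4), whenever the minimizer is unique, the minimax risk is*

$$r^*=\frac1\gamma\,\operatorname*{argmin}_{v>0}\big\{2h(\xi+\sqrt vW)+v-\gamma\log v\big\}.\tag{4.1}$$

Since $r^*$ solves (1.2) and $\mathcal I$ is strictly decreasing,

$$\frac1{1+\mathcal I(0)}<r^*<1.$$

Thus no estimator attains the fixed-dimension bound, and signs are not efficient either. The value $r^*$ tends to the left-hand side as $\gamma\to0$, and to one as $\gamma\to\infty$.

The estimator in Proposition 4.2(i) uses $\nu_k$ and an exponentially long list of candidates. Lemma 2.1 and Proposition 3.2 show that neither is needed in the main cases.

**Corollary 4.1.** *Let (A1), (A3) and (A4) hold. If $\nu$ is log-concave, or if $\gamma>4$, the minimax risk is the unique solution of (1.2), and the adaptive R-estimator attains it.*

The lower bounds remain true when the centre is unknown, but our upper bounds are proved for a known centre only. We do not treat the case $\gamma=0$, nor the multi-sample model of common principal components.

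## 5 Examples

**(a) Points on an ellipsoid.** If the radius is constant, then $\mathcal I(v)=1/v$ and $r_{\rm R}=(1-1/\gamma)_+$. By Propositions 3.2 and 4.1, this is the minimax risk. The universal bound $1-2n/k^2$ is therefore sharp.

**(b) Uniform distribution in an ellipsoid.** Here $-\xi$ is standard exponential for every $k$, so Corollary 4.1 applies. With $\phi$ and $\Phi$ the standard normal density and distribution function, the minimax risk is $v/\gamma$, where $v$ solves

$$\sqrt v\int\frac{\phi^2(t)}{\Phi(t)}\,e^{-\sqrt vt-v/2}\,dt=\gamma.$$

The risk is positive although $\mathcal I(0)=\infty$.

**(c) Power-exponential and lognormal radii.** Let $f(d)=\exp(-d^{2\eta})$ with $2\eta/k\to c\in(0,\infty)$. Then $\nu$ has the log-concave density proportional to $\exp(x-e^{cx})$, and Corollary 4.1 applies. It also applies to $\nu_k=\mathcal N(0,s^2)$, where

$$r^*=\frac{\gamma-1-s^2+\sqrt{(\gamma-1-s^2)^2+4\gamma s^2}}{2\gamma}.$$

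For $s^2=0.1$ and $\gamma=1$, the fixed-dimension bound is $0.09$ and the true bound is $0.27$. The best single rank-based step in (3.3) gives $0.52$.

**(d) Two shells.** Let $\xi=\pm a$ with equal probabilities, and let $\iota<1$ be the Fisher information of $\pm1+W$. Suppose that $a^2+\iota\le\gamma<1$. Then $v(1+\mathcal I(v))\le\gamma$ at $v=a^2$, so that $r_{\rm R}\ge a^2/\gamma$. On the other hand, $F(v)\le C+(1-\gamma)\log v\to-\infty$ as $v\to0$, so the minimax risk is zero by Proposition 4.2(i). The value $r_{\rm R}$ is thus not minimax for every $\nu$.

## A Appendix

For symmetric matrices, put $\langle M,M'\rangle:=\frac12\operatorname{tr}(MM')$ and $|M|^2:=\langle M,M\rangle$. The traceless ones form a Euclidean space of dimension $p:=k(k+1)/2-1$, in which the entries above the diagonal are orthonormal coordinates. For shapes, put $\operatorname{dist}(V,Q):=|\log(V^{-1/2}QV^{-1/2})|$, so that $L_{\rm shape}=2nk^{-2}\operatorname{dist}^2(V,\hat V)$. Finally, let $Z_i:=kU_iU_i'-I_k$.

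We use four standard facts.

**(F1)** For traceless $Y,Y'$, we have $|Y-Y'|\le\operatorname{dist}(e^Y,e^{Y'})$. The ratio tends to one uniformly as $\|Y\|,\|Y'\|\to0$ (Bhatia 2007, Section 6.1).

**(F2)** The variable $\langle Z,M\rangle$ is centred, with variance at most $|M|^2$ and subexponential norm at most $C|M|$. For finitely many traceless $M_a$ with $|M_a|\le C$ and $\|M_a\|\to0$, the $\langle Z,M_a\rangle$ are jointly asymptotically normal with covariances $\langle M_a,M_b\rangle$. Both statements follow by writing $U=g/\|g\|$ with $g$ standard normal: for traceless $M$, one has $g'Mg/2=(\|g\|^2/k)\langle Z,M\rangle$, with independent factors.

**(F3)** If the pairs $(w_i,U_i)$ are i.i.d., then (F2) and $|Z|^2=k(k-1)/2$ give

$$\mathrm E\Big|\frac1N\sum_{i\le N}w_iZ_i\Big|^2\le\Big(1+\frac{k^2}N\Big)\mathrm Ew_1^2.$$

If $|w_i|\le C$ and $k\le N$, Bernstein's inequality on a net gives $\|N^{-1}\sum(w_iZ_i-\mathrm Ew_iZ_i)\|=O_{\rm P}(\sqrt{k/N})$.

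**(F4)** For a spherical sample of size $n'$ with $n'/k\to\infty$, Tyler's estimator, normalized to trace $k$, is within $C\sqrt{k/n'}$ of $I_k$ in operator norm, with probability tending to one (Lau and Ramachandran 2025, Theorem 1.1).

**Proof of Lemma 2.1.** Since $H\ge h(\nu)$, the function $F$ tends to infinity at $0$ and at $\infty$, so it attains its minimum. That minimum is concave in $\gamma$, and $-\log v$ is a supergradient for each minimizer $v$. The minimizer is therefore unique outside a countable set of values of $\gamma$.

Let $\Gamma:=\operatorname{Var}(W\mid\xi+\sqrt vW)$. Then $v\mathcal I(v)=1-\mathrm E\Gamma$, and the derivative formula of Guo *et al.* (2011) reads

$$(v\mathcal I(v))'=(\mathrm E\Gamma-\mathrm E\Gamma^2)/v.$$

With $v=\gamma r$, equation (1.2) is $v+v\mathcal I(v)=\gamma$.

If $\nu$ is log-concave, so is $\pi_v$. As $(\log\pi_v)''=(\Gamma-1)/v$, we get $\Gamma\le1$, and $v+v\mathcal I(v)$ is strictly increasing. For general $\nu$, the bound $\mathrm E\Gamma^2\le\mathrm EW^4=3$ makes it strictly increasing on $(3,\infty)$. All solutions satisfy $v\ge\gamma-1$, which settles the case $\gamma>4$. $\square$

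The next lemma handles the two losses together.

**Lemma A.1.** *(i) Suppose that the law of $\hat T:=\log(V^{-1/2}\hat VV^{-1/2})$ is orthogonally invariant and free of $\Sigma$, and that $\|\hat T\|=o_{\rm P}(1)$. If the risk is at most $r$ for $L_{\rm shape}$, the same holds for $L_{\rm PC}$.*

*(ii) Let $T$ be an orthogonally invariant random symmetric matrix with $\|T\|=O_{\rm P}(\sqrt{k/n})$ and $n^2\mathrm ET_{12}^4\le C$. Consider the prior under which $\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$ equals $e^T$, or the one under which it equals $(I_k-T)^{-1}$. Every sequence of estimators has risk at least $\liminf n\,\mathrm E\operatorname{Var}(T_{12}\mid X_1,\dots,X_n)$.*

*Proof.* Let $\Sigma$ satisfy (A2), and let $\|D\|$ be small. Solving the eigenvector equation for the coordinates $l\neq j$ shows that the $j$th eigenvector of $\Sigma^{1/2}(I_k+D)\Sigma^{1/2}$ is, up to sign,

$$\beta_j+\sum_{l\ne j}g_l(\beta_l'D\beta_j)\beta_l+O(\|D\|\,\|D\beta_j\|),\qquad g_l:=\frac{\sqrt{\lambda_j\lambda_l}}{\lambda_j-\lambda_l}.\tag{A.1}$$

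The $|g_l|$ are bounded away from zero and infinity, and the denominator of $L_{\rm PC}$ is $n^{-1}\sum g_l^2$.

(i) Take $D=e^{\hat T}-I_k$. Restrict to the invariant event $\{\|\hat T\|\le\epsilon_k,\ L_{\rm shape}\le M'\}$, where $\epsilon_k\to0$ slowly. On that event, invariance gives

$$\mathrm E(\beta_l'D\beta_j)^2\le\frac{2\mathrm E|D|^2}{k(k-1)},\qquad\mathrm E\|D\beta_j\|^2=\frac{2\mathrm E|D|^2}k.$$

By (A.1), $\limsup\mathrm E\min(L_{\rm PC},M)\le r+Mr/M'$. Let $M'\to\infty$.

(ii) The prior probability of $\Theta$ tends to one. For $L_{\rm shape}$, let $y$ be the vector of off-diagonal entries of $\sqrt nT/k$. For $L_{\rm PC}$, let $y$ have entries $\sqrt n\,g_l\beta_l'T\beta_j/(\sum g_l^2)^{1/2}$, computed at $\Sigma_0$. In both cases $\mathrm E\|y\|^4\le C$, and the quadratic Bayes risk for $y$ is $(1+o(1))\,n\,\mathrm E\operatorname{Var}(T_{12}\mid X_1,\dots,X_n)$.

By (F1), or by (A.1) with $\hat\beta_j$ oriented towards $\beta_j(\Sigma_0)$, any estimator yields some $\hat y$ with

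$$\mathrm E\min(L,M)\ge\mathrm E\min(\|\hat y-y\|^2,M)-o(1).$$

Project $\hat y$ on the ball of radius $\sqrt M/2$. The projection has quadratic risk at most $\mathrm E\min(\|\hat y-y\|^2,M)+16\mathrm E\|y\|^4/M$. Let $M\to\infty$. $\square$

**Proof of Proposition 3.1.** By equivariance and Lemma A.1(i), we may take $\Sigma=I_k$ and study the shape error. Since (3.2) is homogeneous in $V_0$, we may also assume that $\operatorname{tr}V_0^{-1}=k$.

*Step 1: the sign step.* Put $D:=V_0^{-1}-I_k$. By (F4), $\|D\|=o_{\rm P}(1)$ and $|D|=O_{\rm P}(k/\sqrt{n_0})$. Let

$$q_i:=U_i'V_0^{-1}U_i=1+\tfrac2k\langle Z_i,D\rangle,\qquad w_i:=1/q_i-1.$$

Given $V_0$, both $\mathrm Ew_i^2$ and $\mathrm Ew_i=\mathrm E[(q_i-1)^2/q_i]$ are $O_{\rm P}(1/n_0)$.

Let $T_1^{\mathcal A}$ be the average of the $Z_i$ over the blocks in $\mathcal A$. Then $V_1^{\mathcal A}-I_k-T_1^{\mathcal A}$ is the average of $w_iZ_i+w_iI_k$. By (F3) and the choice of $n_0$, its norm $|\cdot|$ is $o_{\rm P}(k/\sqrt n)$.

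By (F3) and $\max|w_i|=o_{\rm P}(1)$, both $\|T_1^{\mathcal A}\|$ and $\|V_1^{\mathcal A}-I_k\|$ are $o_{\rm P}(1)$. Expanding the square and using (F2) gives $|T_1^{\mathcal A}|^2=(1+o_{\rm P}(1))k^2/(2B_1N)$. This proves (i).

From now on $N\asymp k^2$. Put $\psi_t:=K_t\circ\Pi_{v_t}$, which is bounded and has a bounded continuous derivative. Define the traceless matrices

$$T_{t+1}^{\mathcal A}:=\frac1{B_{t+1}}\sum_{b\in\mathcal A}\Big[\Big(1-\frac1{J_t}\Big)T_t^{\mathcal A\setminus b}+\frac1{J_tN}\sum_{i\in b}w_iZ_i\Big],\qquad w_i:=\psi_t\big(\xi_i-\langle Z_i,T_t^{\mathcal A\setminus b}\rangle\big).\tag{A.2}$$

We show by induction that, in probability,

$$|T_t^{\mathcal A}|^2\to v_t,\qquad\|T_t^{\mathcal A}\|\to0,\qquad|V_t^{\mathcal A}-I_k-T_t^{\mathcal A}|\to0.\tag{A.3}$$

This implies (ii). Step 1 covers $t=1$. Write $\mathrm E_b$ for expectation given all observations outside block $b$. Under $\mathrm E_b$, the matrices $T:=T_t^{\mathcal A\setminus b}$ and $V_t^{\mathcal A\setminus b}$ are fixed. By passing to subsequences, we may treat them as deterministic sequences satisfying (A.3).

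*Step 2: conditional means.* Let $M$ be traceless with $|M|=1$. By (F2) and Gaussian integration by parts, uniformly in $M$,

$$\mathrm E_b[w_i\langle Z_i,M\rangle]=\tfrac12\mathrm E_b\big[\psi_t(\xi_i-\tfrac12g'Tg)\,g'Mg\big]+o(1)=-\tfrac12\mathrm E_b\big[\psi_t'(\xi_i-\tfrac12g'Tg)\,g'MTg\big]+o(1).$$

The variable $g'MTg$ has mean $2\langle M,T\rangle$ and variance $O(\|T\|^2)$. Also, $\mathrm E_b\psi_t'(\xi_i-g'Tg/2)\to J_t-1$. Hence $|\mathrm E_b[w_iZ_i]+(J_t-1)T|\to0$, and

$$\Big|T_{t+1}^{\mathcal A}-\frac1{J_tB_{t+1}}\sum_{b\in\mathcal A}\eta_b\Big|=o_{\rm P}(1),\qquad\eta_b:=\frac1N\sum_{i\in b}\big(w_iZ_i-\mathrm E_b[w_iZ_i]\big).$$

By (F3), $\|\eta_b\|=o_{\rm P}(1)$.

In the expansion of $|\eta_b|^2$, the terms with distinct indices have total conditional variance $O(k^2/N^2)$. The diagonal terms obey the law of large numbers, and $\mathrm E_bw_i^2\to\int K_t^2$. Thus $|\eta_b|^2\to\gamma B\int K_t^2$ in probability. The first two claims of (A.3) at stage $t+1$ follow once we show that $\langle\eta_b,\eta_{b'}\rangle\to0$ for $b\ne b'$.

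*Step 3: distinct blocks are asymptotically orthogonal.* Fix a coordinate $l$. Let $\check Z_i$ be $Z_i$ with the off-diagonal entries of row and column $l$ set to zero. Run the whole recursion (A.2), including its first stage, with $\check Z_i$ in place of $Z_i$. Denote the results by $\check T_t^{\mathcal A}$ and $\check w_i$. They do not depend on the signs of $U_{1l},\dots,U_{nl}$.

We claim that, at every stage,

$$\mathrm E|T_t^{\mathcal A}-\check T_t^{\mathcal A}|^2\le C/k.\tag{A.4}$$

Since $\langle\check Z_i,\check T\rangle=\langle Z_i,\check T\rangle$, (F2) gives $\mathrm E_b(w_i-\check w_i)^4\le C|T-\check T|^4$. Write

$$w_iZ_i-\check w_i\check Z_i=(w_i-\check w_i)Z_i+\check w_i(Z_i-\check Z_i).$$

By (F3), the block average of the first term has conditional mean square at most $C|T-\check T|^2$. The second term is odd in $U_{il}$, and $|Z_i-\check Z_i|^2\le k^2U_{il}^2$. Its block average therefore has mean square at most $Ck/N\le C/k$. This gives (A.4) by induction, the first stage having only the second term.

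Let $U_i^-$ be $U_i$ without coordinate $l$, and put

$$\mu_b:=\frac kN\sum_{i\in b}\check w_iU_{il}U_i^-.$$

The off-diagonal part of column $l$ of $\eta_b$ differs from $\mu_b$ by the conditionally centred average of $k(w_i-\check w_i)U_{il}U_i^-$. That difference has mean square at most $C(k/N)\mathrm E|T-\check T|^2=O(k^{-2})$. The entry $(\eta_b)_{ll}$ also has mean square $O(k^{-2})$.

Averaging over the independent signs of the $U_{il}$ gives $\mathrm E\|\mu_b\|^2=O(1/k)$ and

$$\mathrm E(\mu_b'\mu_{b'})^2\le\frac{Ck^4}{N^2}\,\mathrm E\big[U_{1l}^2U_{2l}^2(U_1^{-\prime}U_2^-)^2\big]=O(k^{-3}).$$

The inner product of the $l$th columns of $\eta_b$ and $\eta_{b'}$ thus has expected absolute value $O(k^{-3/2})$. Summing over $l$ gives $\mathrm E|\langle\eta_b,\eta_{b'}\rangle|=O(k^{-1/2})$.

*Step 4: back to ranks.* By (A.3), $(V_t^{\mathcal A\setminus b})^{-1}=I_k-T+D$ with $|D|\to0$. Hence

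$$q_i:=U_i'(V_t^{\mathcal A\setminus b})^{-1}U_i=\bar q+\tfrac2k\langle Z_i,D-T\rangle,\qquad\bar q:=1+\operatorname{tr}D/k=1+o(k^{-1/2}).$$

By (F2), $\max_i|q_i-1|=o_{\rm P}(k^{-1/2})$. The $R_i$ are the ranks of

$$e_i:=\xi_i+\tfrac k2\log(q_i/\bar q)=\xi_i-\langle Z_i,T\rangle+o_{\rm P}(1).$$

The $e_i$ are conditionally i.i.d. Their distribution function $\Pi$ is continuous and converges uniformly to $\Pi_{v_t}$. By the Dvoretzky–Kiefer–Wolfowitz inequality, $\max_i|R_i/(N+1)-\Pi(e_i)|=O_{\rm P}(1/k)$.

Since $\|kN^{-1}\sum U_iU_i'\|=O_{\rm P}(1)$, changing the weights of an average of the $kU_iU_i'$, or of the $Z_i$, by at most $\epsilon$ changes that average by $O_{\rm P}(\epsilon\sqrt k)$ in the norm $|\cdot|$. The rank scores average to $1+O(1/N)$. Therefore, up to $o_{\rm P}(1)$ in that norm,

$$\frac kN\sum_{i\in b}K_t\Big(\frac{R_i}{N+1}\Big)\frac{U_iU_i'}{q_i}=I_k+\frac1N\sum_{i\in b}K_t(\Pi(e_i))Z_i.$$

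Finally, $\mathrm E_b(K_t(\Pi(e_i))-w_i)^2\to0$, so (F3) allows us to replace $K_t(\Pi(e_i))$ by $w_i$. As $c_t\to1/J_t$, the third claim of (A.3) follows at stage $t+1$. $\square$

**Lemma A.2.** *Let $Y_*:=\log(V_0^{-1/2}VV_0^{-1/2})$ satisfy $\|Y_*\|=o_{\rm P}(k^{-1/5})$. Apply the selection rule to a list of at most $\exp(\epsilon^2n')$ matrices $Y$, using $n'$ observations independent of the list and of $V_0$. If $\epsilon\le1$ and $\epsilon^2n'\to\infty$, then, with probability tending to one,*

$$\|\log(V^{-1/2}\hat VV^{-1/2})\|\le2k^{-1/5},\qquad\operatorname{dist}(V,\hat V)\le(1+o(1))\min_Y|Y-Y_*|+C\epsilon.$$

*Proof.* With probability tending to one, $Y_*$ lies in the convex set used by the rule. Projection then does not increase $|Y-Y_*|$, and the first claim holds for every projected candidate. By (F1), the distance from such a candidate to $V$ is at most $(1+o(1))|Y-Y_*|$.

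Take $V=I_k$, and write a projected candidate as $e^T$. The rule minimizes the average of $f_T(U_i):=\frac k2\log(U_i'e^{-T}U_i)$. With $s:=\operatorname{tr}e^{-T}/k=1+(1+o(1))|T|^2/k$,

$$f_T(U)=\frac k2\log s+\frac k2\log\Big(1+\frac2{ks}\langle Z,e^{-T}-I_k\rangle\Big).$$

By (F2), the last term has mean $O(|T|^2/k)$ and subexponential norm $O(|T|)$. Bernstein's inequality and a union bound show that, with probability tending to one, the average of $f_T$ is within $C\epsilon|T|$ of $(1+o(1))|T|^2/2$ for all candidates. Comparing the selected candidate with the best one gives the result. $\square$

**Proof of Proposition 3.2.** The map $v\mapsto\gamma/(1+\mathcal I(v))$ is continuous and increasing. Its iterates, started at $\gamma$, therefore decrease to $\gamma r_{\rm R}$. Rational polynomials with integral one approximate each $K_v^*$ in $L^2$. Given $\epsilon'>0$, we can thus choose $m$, then $B$ and such scores, so that $v_m\le\gamma(r_{\rm R}+\epsilon')$.

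Since $\kappa\to\infty$, the lists contain a sequence of candidates with these choices and with $c_t\to1/J_t$. Apply Proposition 3.1(ii) to it. Then use (F1), (F4) and Lemma A.2 with $n'=n_0\asymp k^{3/2}$ and $\epsilon=k^{-1/2}$. This gives $L_{\rm shape}\le r_{\rm R}+\epsilon'+o_{\rm P}(1)$, and Lemma A.1(i) completes the proof. $\square$

**Proof of Proposition 4.1.** Transform the data so that $\Sigma_0=I_k$, and put $\Omega:=\Sigma^{-1}$. Consider the experiment in which one observes $X_i\sim\mathcal N(0,\Sigma)$ together with the true squared radii $X_i'\Omega X_i$. It yields the $\Sigma^{1/2}U_i$, from which a sample with any radial law can be simulated. It suffices to bound the Bayes risk in this experiment.

Let $n_1:=\lfloor\epsilon n\rfloor$, and let $n_1\Omega$ be standard Wishart with $n_1$ degrees of freedom. Then $T:=I_k-\Omega$ satisfies the conditions of Lemma A.1(ii). Standard bounds on the smallest Wishart eigenvalue give $\mathrm E(\|\Sigma\|^2-1)_+\to0$.

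Given the $X_i$ only, $\Omega$ has density proportional to

$$(\det\Omega)^{n_2/2}e^{-\langle\Omega,Q\rangle},\qquad n_2:=n+n_1-k-1,\qquad Q:=n_1I_k+\sum X_iX_i'.$$

Its logarithmic gradient is $S:=n_2\Sigma-Q$.

Let $P$ be the orthogonal projection on the complement of $\operatorname{span}(X_iX_i')$, and let $M$ be the unit matrix with $\langle\Omega,M\rangle=\Omega_{12}$. Moving $\Omega$ in the direction $PM$ leaves all the radii unchanged, hence also any square-integrable estimator $\hat\Omega_{12}$. We integrate by parts along such lines. The density and its derivative vanish at the boundary of the positive definite cone, so

$$\mathrm E\big[(\hat\Omega_{12}-\Omega_{12})\langle S,PM\rangle\big]=\mathrm E\langle M,PM\rangle=:\alpha,$$

$$\mathrm E\langle S,PM\rangle^2=n_2\mathrm E\langle PM,\Sigma(PM)\Sigma\rangle\le n_2(\alpha+o(1)).$$

By the Cauchy–Schwarz inequality, $n\mathrm E(\hat\Omega_{12}-\Omega_{12})^2\ge\alpha/(1+\epsilon)-o(1)$.

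The projection complementary to $P$ has rank at most $n$, and the $k(k-1)/2$ off-diagonal coordinates play symmetric roles. Hence $\alpha\ge1-2n/(k(k-1))$. Apply Lemma A.1(ii) and let $\epsilon\to0$.

A normal scale mixture can be simulated from the $X_i$ alone. In that case the same argument applies with $P$ the identity, and $\alpha=1$. $\square$

For Proposition 4.2 we need the following special case of the main theorem of Barbier *et al.* (2019). Here $I(\cdot\,;\cdot)$ denotes mutual information.

**Theorem (Barbier et al.).** *Let $\theta\sim\mathcal N(0,\rho I_p/p)$ and $y_i=z_i'\theta+\xi_i+\sqrt\Delta W_i$, $i\le n$, with $\Delta>0$. Assume that $z_i\sim\mathcal N(0,I_p)$, that $\xi_i\sim\nu$ has a finite third moment, that $W_i\sim\mathcal N(0,1)$, and that all are independent. If $p/n\to\gamma$, then*

$$\frac2nI(\theta;y\mid z)\to\min_{0<v\le\rho}\Big\{\gamma\Big(\log\frac\rho v-1+\frac v\rho\Big)+2H(v+\Delta)-2H(\Delta)\Big\}.\tag{A.5}$$

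The left-hand side is monotone in $\rho$ and the limit is continuous, so $\rho$ may be replaced by a convergent sequence.

Fix $\Delta,\tau>0$ and $\sigma,a\ge0$. In the space of traceless symmetric matrices, let $G\sim\mathcal N(0,\tau I_p/p)$, and let $A$ be independent of $G$ with $\|A\|\le a/\sqrt k$. Put $\omega:=(G,A)$ and $T:=G+A$.

Given $\omega$, we observe $n$ elliptical vectors with scatter $\Sigma_\omega:=e^{G/2}e^Ae^{G/2}$ and with $\xi$ of law $\nu_k*\mathcal N(0,\Delta)$. We also observe an independent $S\sim\mathcal N(\sqrt{n\sigma}\,T,I_p)$. Let $I_n(\sigma)$ be the mutual information between $\omega$ and these data, and put

$$\varphi_\Delta(s):=\min_{v>0}\{2H(v+\Delta)+(1+s)v-\gamma\log v\}.$$

**Lemma A.3.** *Under (A3) and (A4)(i),*

$$\limsup\Big|\frac2nI_n(\sigma)-\varphi_\Delta(\sigma+\gamma/\tau)-\gamma\log\tau+\gamma+2H(\Delta)\Big|\le\frac{\gamma a^2}\tau.$$

*The same holds if the $X_i$ are observed only up to a common positive factor.*

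*Proof.* Represent an observation by $u:=X/\|X\|$ and $y:=k\log\|X\|$. The log-density of $u$ with respect to the uniform law is $\ell_\omega(u):=-\frac k2\log(u'\Sigma_\omega^{-1}u)$, and

$$y=\ell_\omega(u)+\xi^\Delta,$$

where $\xi^\Delta\sim\nu_k*\mathcal N(0,\Delta)$ is independent of $u$. Define a *Gaussian observation* in the same way: $x\sim\mathcal N(T,I_p)$, $\ell_\omega(x):=\langle x,T\rangle-|T|^2/2$ and $y=\ell_\omega(x)+\xi^\Delta$, now with $\xi^\Delta\sim\nu*\mathcal N(0,\Delta)$.

*Step 1: one observation.* Let $\omega_0,\dots,\omega_r$ each have the prior law, with arbitrary dependence. Outside an event of probability $O(e^{-ck})$, all their components have operator norm $O(k^{-1/2})$. Condition on such values.

Then $|\log\Sigma_\omega-T|=O(k^{-1/2})$. For uniform $u=U$, a Taylor expansion gives $\ell_\omega(U)=\langle Z,T\rangle-|T|^2/2+o_{\rm P}(1)$. By (F2) and Le Cam's third lemma, the laws under $\omega_0$ of $(\ell_{\omega_0},\dots,\ell_{\omega_r})$ for the two kinds of observation are at vanishing bounded-Lipschitz distance.

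These variables also have bounded moments of every order. In the elliptical case, each is a difference of terms $\frac k2\log U'MU$ with $\det M=1$. When $\|\log M\|=O(k^{-1/2})$, the moments of such a term are bounded by (F2). On the exceptional event, the bound $k\|\log M\|/2$ suffices.

*Step 2: replacement.* Replace the observations by Gaussian ones, one at a time. By the chain rule, each replacement changes only the information in one observation given all the other data. That information is $-\mathrm E\log\bar\Lambda$. Here $\Lambda(\omega)$ is the observation's likelihood ratio of $\omega$ to the true $\omega_0$, and $\bar\Lambda$ is its mean under the posterior given the other data. Let $\omega_1,\dots,\omega_r$ be independent draws from that posterior. Each has the prior law, and $(\omega_0,\omega_1)$ is exchangeable.

The density of $\xi^\Delta$ at $t$ lies between $ce^{-Ct^2}$ and $C$, and converges uniformly. By Step 1 and (A4)(i), $\log\Lambda(\omega_1)$ is bounded in $L^{3/2}$. Jensen's inequality and $\mathrm E\bar\Lambda=1$ then make $\log\bar\Lambda$ uniformly integrable.

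By exchangeability, $\mathrm E[\Lambda(\omega_1);\Lambda(\omega_1)>R]=\mathrm P(\Lambda(\omega_1)<1/R)\le C/\log R$. Hence

$$\mathrm E\Big|\bar\Lambda-\frac1r\sum_{s=1}^r\min(\Lambda(\omega_s),R)\Big|\le\frac C{\log R}+\frac R{\sqrt r}.$$

By Step 1, the finite average has asymptotically the same law for both kinds of observation. Letting $r\to\infty$ and then $R\to\infty$, the same holds for $\bar\Lambda$, and so the two values of $\mathrm E\log\bar\Lambda$ differ by $o(1)$. All these estimates are uniform in the position of the replaced observation. The total change in $I_n(\sigma)$ is therefore $o(n)$.

*Step 3: the mean of the $y_i$.* In either model, discard $\bar y$ and keep the $y_i-\bar y$. The mean $\bar y$ has bounded variance and contains an independent $\mathcal N(0,\Delta/n)$ component. The loss of information is thus $O(\log n)$. This proves the last assertion of the lemma, given the first.

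*Step 4: the Gaussian model.* The information that the data carry about $A$ is at most $I(A;T)\le p\,\mathrm E|A|^2/(2\tau)\le pa^2/(4\tau)$. Given $A$, subtract $A$ from $x$, subtract $\langle x,A\rangle-|A|^2/2$ from $y$, and subtract $\sqrt{n\sigma}A$ from $S$. This gives the model with $A=0$, to which we now restrict.

The $x_i$ and $S$ carry information $\frac p2\log(\tau/\rho)$, where $1/\rho:=1/\tau+n(1+\sigma)/p$. The residual $\theta:=T-\mathrm E[T\mid\bar x,S]$ has law $\mathcal N(0,\rho I_p/p)$.

Draw an independent $\zeta\sim\mathcal N(0,I_p/n)$, and put $z_i:=x_i-\bar x+\zeta$. The $z_i$ are i.i.d. standard normal, and independent of $(\theta,\bar x,S)$. After subtracting a known term, $y_i$ equals $\langle z_i,\theta\rangle+\xi_i^\Delta$ plus a term that does not depend on $i$. By Step 3, that last term changes the information by $O(\log n)$.

Now add $\gamma\log(\tau/\rho)$ to (A.5), and note that $\gamma/\rho\to1+\sigma+\gamma/\tau$. The constraint $v\le\rho$ can be dropped, since the objective increases beyond $\rho$. This gives the stated limit. $\square$

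**Proof of Proposition 4.2.** Let $e_n(\sigma)$ be the Bayes risk for $T$, under the loss $|\cdot|^2$, given the sample and $S$. It is nonincreasing in $\sigma$, and it is the derivative of $2I_n(\sigma)/n$ (Guo *et al.* 2005). Thus

$$e_n(\sigma)\le\frac{2\{I_n(\sigma)-I_n(0)\}}{n\sigma}\le e_n(0).\tag{A.6}$$

*Part (ii).* Take $A=0$. We first remove the smoothing. The information equals $I(T;u,S)+h(y\mid u,S)-nh(\xi^\Delta)$, where $u$ and $y$ now denote the whole sample. Adding noise increases $h(y\mid u,S)$. The information at $\Delta=0$ therefore exceeds that at $\Delta>0$ by an amount between $0$ and $n\{h(\nu_k*\mathcal N(0,\Delta))-h(\nu_k)\}$.

Entropy is upper semicontinuous under weak convergence with convergent second moments. By (A4), the term in braces thus has upper limit at most $H(\Delta)-h(\nu)$, which tends to zero with $\Delta$. By concavity of $H$, we also have $0\le\varphi_\Delta-\varphi_0\le2\{H(\Delta)-h(\nu)\}$. Hence Lemma A.3 holds with $\Delta=0$, and (A.6) gives

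$$\liminf e_n(0)\ge\frac{\varphi_0(\sigma+\gamma/\tau)-\varphi_0(\gamma/\tau)}\sigma.$$

As $\tau\to\infty$ and then $\sigma\to0$, the right-hand side tends to the right derivative of $\varphi_0$ at zero, which is $\underline v$.

The orthogonal group acts irreducibly on traceless symmetric matrices, so $\mathrm E\operatorname{Var}(T_{12}\mid X_1,\dots,X_n)=e_n(0)/p$. Since $p/n\to\gamma$, Lemma A.1(ii) gives the claim.

*Part (i).* We randomize so that the true shape follows a known prior, and then replace the unavailable $S$ by a list of guesses.

Fix small $\epsilon,\Delta,\sigma>0$, and put $\tau:=\sigma^{-2}$. Compute Tyler's estimator $V_0$, with determinant one, from $\lfloor\epsilon n\rfloor$ observations. Reserve as many for the selection rule, and let $n'$ be the number left.

Draw $G$ as above and a Haar orthogonal matrix $O$. Transform the $n'$ observations by $e^{G/2}OV_0^{-1/2}$, and multiply them by independent factors $\exp(\sqrt\Delta W_i/k)$. Let $\mathcal D$ be the result, recorded up to a common factor. Its shape is $\Sigma_\omega$, with $A:=OY_*O'$ and $Y_*$ as in Lemma A.2.

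The law of $A$ is known and free of $\Sigma$. By (F4), $\|A\|\le a/\sqrt k$ with probability tending to one, for some $a=a(\epsilon)$. We may therefore condition this law on that event.

Apply Lemma A.3 with $n'$ and $\gamma':=\gamma/(1-2\epsilon)$ in place of $n$ and $\gamma$. Let $v'\le\gamma'$ minimize $2H(v+\Delta)+v-\gamma'\log v$. The concave function $\varphi_\Delta$ has slope at most $v'$ on $[0,\infty)$. With $\mu(\mathcal D,S):=\mathrm E[T\mid\mathcal D,S]$, (A.6) yields

$$\mathrm E|T-\mu(\mathcal D,S)|^2\le\frac{2I(\omega;S\mid\mathcal D)}{n'\sigma}\le v'+C_\epsilon\sigma+o(1).\tag{A.7}$$

Draw $R:=\lfloor\exp(n'\sqrt\sigma)\rfloor$ independent values $S_1,\dots,S_R$ from the law $\mathrm Q$ of $S$ given $\mathcal D$. Let $\mathrm P$ be the law of $S$ given $(\omega,\mathcal D)$, and put $\chi:=\mathrm P(d\mathrm P/d\mathrm Q>\sqrt R)$. By (A.7) and Markov's inequality, $\mathrm E\chi\le C_\epsilon\sqrt\sigma+o(1)$.

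Consider any set $\mathcal E$. If $\mathrm Q(\mathcal E)\ge R^{-3/4}$, the list misses $\mathcal E$ with probability at most $\exp(-R^{1/4})$. Otherwise, $\mathrm P(\mathcal E)\le\chi+R^{-1/4}$. In both cases, the list misses $\mathcal E$ with probability at most $\mathrm P(\mathcal E^c)+\chi+o(1)$. Take $\mathcal E=\{s:|T-\mu(\mathcal D,s)|^2\le t\}$ and integrate over $t\le M$. This gives

$$\mathrm E\min\Big(M,\min_l|T-\mu(\mathcal D,S_l)|^2\Big)\le v'+C_{\epsilon,M}\sqrt\sigma+o(1).$$

Apply the selection rule to the matrices $Y_l:=O'\{\mu(\mathcal D,S_l)-G\}O$. They satisfy $|Y_l-Y_*|=|T-\mu(\mathcal D,S_l)|$. For $\sigma$ small, Lemma A.2 gives

$$\limsup\mathrm E\min\big(M,\operatorname{dist}^2(V,\hat V)\big)\le v'+C_{\epsilon,M}\,\sigma^{1/4}.$$

Because $O$ is Haar distributed, the law of $V^{-1/2}\hat VV^{-1/2}$ is orthogonally invariant and free of $\Sigma$.

Let $\sigma\to0$, and then $\epsilon,\Delta\to0$. The objective defining $v'$ converges to $F$ locally uniformly on $(0,\infty)$. Every positive limit point of $v'$ therefore minimizes $F$, and $\limsup v'\le\bar v$. A diagonal choice of the parameters, with $M\to\infty$, gives one sequence with risk at most $\bar v/\gamma$ for $L_{\rm shape}$. Lemma A.1(i) transfers the bound to $L_{\rm PC}$. $\square$
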